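# HOW MANY FAITHFUL CIRCUITS REMAIN WHEN NO COMPONENT IS LARGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near-maximal circuit ambiguity does not require a large component. An additive model with $n$ components and minimum faithful cardinality $k$ has at most $\binom{n-1}{k}$ minimum circuits. The known extremal model uses one component to cancel many others, and the known models with bounded components have fewer than $2^{0.695n}$ minimum circuits. We determine the maximum when every component norm is at most $L$ times the faithfulness margin. For $L=k^{o(1)}$ and $k/n$ bounded away from one, it is

$$\binom{n-1}{k}\exp\left(-\Big(\frac14+o(1)\Big)\frac{\ln^2k}{\ln(L\ln k)}\right).$$

This is a case of one formula valid for all $L\ge1$. For $L=k^\gamma$, the loss is a power of $k$ whose exponent is piecewise linear in $\gamma$, with corners at $1,\frac12,\frac13,\dots$. Patched ReLU models with one hidden layer attain the formula. For fixed $L\ge2$, replacing uniform faithfulness by mean-square faithfulness changes the constant $\frac14$ to $\frac12$.

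## 1 INTRODUCTION

A circuit analysis proposes a small set of components and uses activation patching to check that this set reproduces a model's behavior. The check need not single out one set. Anonymous (2026) showed that an additive model can have $\binom{n-1}{k}$ minimum faithful circuits, and no more, even when every patch of order at most $r$ is observed.

On the observed patches, their extremal model has $n-1$ components with response $1$ and one with response $-(n-1-k)$. The last component is about $n-k$ times as large as the error that rules out smaller circuits. They also distribute the cancellation over components with responses $\pm1$. The count then falls to $\binom{(n+k)/2}{k}$, which is at most $\big(\frac{1+\sqrt5}{2}\big)^n<2^{0.695n}$.

The gap between these models is due to magnitude rather than fan-in. Replacing the last component of the extremal model by the constant $-(n-1-k)$ preserves all minimum circuits and leaves every component reading at most one hidden unit.

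We ask how the number of minimum faithful circuits depends on the size of the largest component.

Size needs a unit. We use the *margin*, the least faithfulness error of a circuit with fewer than $k$ components. Let $M(n,k,L)$ be the largest number of minimum circuits when all component norms are at most $L$ times the margin. For $k\to\infty$ with $k/n$ bounded away from one, we prove

$$\ln M(n,k,L)=n\mathrm H(k/n)-\Big(\frac12+o(1)\Big)\sum_{i\ge0}\ln_+\frac{k}{(L\ln k)^i}$$

uniformly in $L\ge1$. Here $\mathrm H$ is the binary entropy in nats and $\ln_+x=\ln\max\{x,1\}$. In particular, for every fixed $L\ge1$,

$$\log_2M(n,\lceil n/2\rceil,L)=n-\Big(\frac14+o(1)\Big)\frac{(\log_2n)^2}{\log_2\log_2n}.$$

Bounding the components therefore costs a superpolynomial factor, but only a quasipolynomial one.

The constructions divide the components into classes of geometrically decreasing size. Faithfulness and minimality fix how many components a circuit takes from each class. Fixing a count of typical size $t$ costs a factor of about $\sqrt t$, which explains the sum. A chain of two-term equations allows a ratio of order $L$ between consecutive class sizes. A Diophantine construction raises the average ratio to about $L\ln k$. The upper bound shows that every model pays at least this cost, whatever the dimension or structure of its responses.

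## 2 RELATED WORK

Multiple faithful circuits have been found in small networks (Méloux et al., 2025) and language models (Chen et al., 2026). Hadad et al. (2026) certify faithfulness and minimality of a given circuit. The closest work is Anonymous (2026), from which we take the model, its zero-sum formulation, and the ReLU units that separate circuits at order $r+1$. Their upper bound uses the Erdős–Ko–Rado theorem and the zero-sum count of Móricz & Nagy (2026), which Huang (2026) extended to all subset sizes. These arguments depend only on which subset sums vanish, so they cannot detect a norm constraint.

Applying the pigeonhole principle to the partial sums of a Steinitz ordering is an established way to shorten vector sums (Buchin et al., 2012; Plagne & Tringali, 2015). Eisenbrand & Weismantel (2020) use it to compare fractional and integer optima. We follow their approach, with a fractional solution obtained from the entropy of the family of all minimum circuits. In the other direction, bounded integer vectors can form very long irreducible zero sums (Alon & Vũ, 1997; Kuhlmann et al., 2026), and geometric chains are the standard simple example. Those results concern the length of one zero sum. We count all the longest ones.

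Our anticoncentration estimate belongs to the family of inequalities introduced by Halász (1977). Its single-scale step is a biased version of the disjoint-bases bound of Ferber et al. (2022). We combine scales along the principal partition of a matroid (see Fujishige, 2009).

## 3 THE NORM-TO-MARGIN RATIO

We recall the additive model, define the ratio, and state the main theorem.

With $m$ patching sites, the patches of order at most $r$ form the set $\mathcal Z_r=\{z\in[0,1]^m:\|z\|_0\le r\}$. An additive model has bounded component responses $f_1,\dots,f_n:[0,1]^m\to\mathbb R$, and a circuit $C\subseteq[n]$ has response $\sum_{j\in C}f_j$. The *signature* $v_j$ is the restriction of $f_j$ to $\mathcal Z_r$, with the supremum norm. The *error* of $C$ is

$$e(C)=\Big\|\sum_{j\notin C}v_j\Big\|.$$

A circuit is *$r$-faithful* if $e(C)=0$. We write $\mathsf{MinFaith}_r$ for the family of smallest such circuits and $k$ for their size. Throughout, $1\le k<n$, $q=n-k$, and $\rho=k/n$.

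**Definition 1.** *The margin of a model is $\beta=\min\{e(C):|C|<k\}$, and its ratio is $\max_j\|v_j\|/\beta$. Its deficit is*

$$\Delta=n\mathrm H(\rho)-\ln|\mathsf{MinFaith}_r|.$$

*Let $M(n,k,L)$ be the maximum of $|\mathsf{MinFaith}_r|$ over all $m$, $r$, and models with parameters $n,k$ and ratio at most $L$.*

Deleting $j$ from a minimum circuit gives error $\|v_j\|$, so the ratio is at least one. If each component is retained independently with probability $\rho$, the result is a minimum faithful circuit with probability exactly $e^{-\Delta}$.

Fix $\alpha\in(0,1)$. Asymptotic statements refer to $k\to\infty$ and are uniform in $n\ge k/\alpha$ and in $L$. Implied constants depend only on $\alpha$. For $\Lambda>1$, let

$$\Psi(k,\Lambda)=\frac12\sum_{i\ge0}\ln_+\frac{k}{\Lambda^i}.$$

**Theorem 2.** *Let $L\ge1$.*

*(i) Every additive model of ratio at most $L$ has $\Delta\ge(1-o(1))\Psi(k,L\ln k)$.*

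*(ii) If $1\le r<m$ and $n\le\binom m{r+1}$, there is a one-hidden-layer ReLU model with parameters $n,k$, ratio at most $L$, and $\Delta\le(1+o(1))\Psi(k,L\ln k)$. Any two of its minimum circuits differ on a binary patch of order $r+1$, and $[n]$ is its only $(r+1)$-faithful circuit.*

*Consequently, $\ln M(n,k,L)=n\mathrm H(\rho)-(1+o(1))\Psi(k,L\ln k)$.*

**Corollary 3.** *If $L=k^{o(1)}$, then*

$$M(n,k,L)=\binom{n-1}{k}\exp\left(-\Big(\frac14+o(1)\Big)\frac{\ln^2k}{\ln(L\ln k)}\right).$$

*If $L=k^\gamma$ for a fixed $\gamma>0$, then*

$$M(n,k,L)=\binom{n-1}{k}\,k^{-\frac12\sum_{i\ge1}\max\{1-i\gamma,\,0\}+o(1)}.$$

Thus a model can come within a factor $k^{o(1)}$ of the unconstrained maximum exactly when its ratio is allowed to reach $k^{1-o(1)}$.

## 4 THE UPPER BOUND

We first show that a model with many minimum circuits has many signatures outside every low-dimensional subspace. We then show that such signatures rarely sum to a prescribed vector. Both steps hold in any normed space.

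Call $K\ge1$ an *ordering bound* for a subspace $W$ if every zero-sum sequence of at most $2k$ vectors in the unit ball of $W$ can be ordered with all partial sums of norm at most $K$. By the Steinitz lemma, $\max\{1,\dim W\}$ is an ordering bound for every norm (Grinberg & Sevastyanov, 1980).

**Proposition 4.** *Consider a model of ratio at most $L$. Let $W$ be an $i$-dimensional subspace with ordering bound $K$, and let $s=|\{j:v_j\notin W\}|$. Then*

$$(1-\rho)k\le252\,(\rho s+\Delta+i+1)\,(7KL)^i.$$

*Proof sketch.* Averaging the minimum circuits gives a fractional faithful mask, which is close to the constant $\rho$ when $\Delta$ is small. Scaling up its complement gives a fractional solution that is smaller by a constant multiple of $k$. We round it inside $W$ and move toward it from a minimum circuit in a Steinitz order. The margin forces the partial sums at successive new minimum sizes to be pairwise separated, and a volume estimate bounds their number. □

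**Corollary 5.** *If the signatures span a space of dimension $d$, then*

$$\Delta\ge\frac{(1-\rho)k}{252(7dL)^d}-d-1.$$

*For fixed $L$, a deficit of $k^{o(1)}$ therefore requires $d\ge(1-o(1))\ln k/\ln\ln k$.*

The bounded construction of Anonymous (2026) has $d=1$, which accounts for its exponential loss. Proposition 11 below attains the dimension threshold.

**Lemma 6.** *Let $v_1,\dots,v_n$ be vectors in a real vector space, let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(\rho)$ variables, and put $\theta=\frac23\rho(1-\rho)$. There are numbers $\mu_0\ge\mu_1\ge\dots\ge0$, finitely many of them nonzero, such that:*

*(i) $\Pr\big[\sum_j\xi_jv_j=w\big]\le\prod_{i\ge0}(1+\theta\mu_i)^{-1/2}$ for every $w$;*

*(ii) for each $i\ge0$, some subspace of dimension at most $i$ contains all but at most $\sum_{h:\mu_h\le\mu_i}\mu_h$ of the vectors.*

*Proof sketch.* Repeatedly choose a subspace with the most vectors per dimension and pass to the quotient. The $\mu_i$ are the resulting densities. A quotient of density $\mu$ contains $\lfloor\mu\rfloor$ disjoint bases, to which we apply Fourier inversion. □

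*Proof sketch of Theorem 2(i).* The two results give $1+\theta\mu_i\ge k/(7L\ln k)^i$, up to polylogarithmic factors. Substitution in Lemma 6(i) yields the sum $\Psi$. □

## 5 MATCHING CONSTRUCTIONS

We reduce the construction of a model to the choice of one integer relation, and then give two such relations.

**Definition 7.** *Equip $\mathbb R^N$ with the $\ell_\infty$ or $\ell_2$ norm. A template of height $L$ consists of nonnegative integers $c_0,\dots,c_D$ with sum $q$ and vectors $u_0,\dots,u_D\in\mathbb R^N$ of norm at most $L$, such that $\sum_ic_iu_i=0$ and*

$$\Big\|\sum_iy_iu_i\Big\|\ge1\quad\text{for all }y\in\mathbb Z^{D+1}\text{ with }y_0\le0\text{ and }\max_iy_i\ge1.\tag{1}$$

*Its loads are $\kappa_i=kc_i/q$.*

**Lemma 8.** *Let $1\le r<m$ and $n\le\binom m{r+1}$, and let $k$ be large. An $\ell_\infty$ template of height $L$ with $N\le\sqrt n$ and $D+\kappa_0\le\ln^2k$ yields a one-hidden-layer ReLU model with parameters $n,k$, ratio at most $L$, and*

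$$\Delta\le\frac12\sum_{i=1}^D\ln_+\kappa_i+O(D+\kappa_0).\tag{2}$$

*Every circuit of size at most $k$ outside $\mathsf{MinFaith}_r$ has error at least one. The model has the order-$(r+1)$ properties in Theorem 2(ii).*

*Proof sketch.* Class $i\ge1$ contains about $c_i+\kappa_i$ copies of $u_i$, and class $0$ contains exactly $c_0$ copies of $u_0$. By (1), the minimum circuits are those omitting $c_i$ members of each class. Stirling's formula counts them. □

**Proposition 9.** *For each integer $G\ge2$, there is a template with $N=D\le\lceil\ln k/\ln G\rceil$, $\kappa_0=O(1)$, and*

$$\frac12\sum_{i=1}^D\ln_+\kappa_i\le\Psi(k,G)+O(D).$$

*It has height $3(G-1)$ in $\ell_\infty$ and height $3G$ in $\ell_2$. Each $u_i$ has at most two nonzero entries.*

*Proof sketch.* Choose the $c_i$ in nearly geometric progression and use the linear forms $y_t-(c_t/c_{t-1})y_{t-1}$ as coordinates. The first positive entry of $y$ gives (1). □

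The case $G=2$ keeps each component local and already loses only a quasipolynomial factor.

**Corollary 10.** *Let $1\le r<m$ and $n\le\binom m{r+1}$. There is a ReLU model with margin at least one in which every component reads at most three hidden units, has $O(r+1)$ parameters, and has response bounded by $5$ on $[0,1]^m$, and for which*

$$|\mathsf{MinFaith}_r|\ge\binom{n-1}{k}\,2^{-\frac14(\log_2k)^2-O(\log k)}.$$

For small $L$, the optimal construction couples many classes at once.

**Proposition 11.** *Let $p=1$ and $L\ge1$, or let $p=2$ and $L\ge2$. Put $\lambda=\ln\big(L(\ln k)^{1/p}\big)$, and assume $\lambda<\sqrt{\ln k}$. There is a template of height $L$, in $\ell_\infty$ if $p=1$ and in $\ell_2$ if $p=2$, with $D=(1+o(1))\ln k/\lambda$, $N=k^{o(1)}$, $\kappa_0=O(D)$, and*

$$\frac12\sum_{i=1}^D\ln_+\kappa_i\le(1+o(1))\frac{\ln^2k}{4\lambda}.$$

*Proof sketch.* An $\ell_1$ ball of radius $2/L$ in $\mathbb R^b$ has volume $(4/L)^b/b!$. A random ray, once it has left the origin, therefore avoids these balls around the integer points for a time of roughly $(bL)^{b-1}$. We concatenate scaled copies of its direction and round to obtain $c$. The $u_i$ are the scaled coordinate vectors in the quotient space $\ell_p^{D+1}/\mathbb Rc$. □

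The error bound in Lemma 8 also covers unfaithful circuits of size exactly $k$. Theorem 2 is therefore unchanged if those circuits are included in the definition of the margin, as in the stability theorem of Anonymous (2026, Theorem 19).

## 6 MEAN-SQUARE FAITHFULNESS

The leading constant depends on how errors on different patches are combined.

Let $\nu$ be a finitely supported probability measure on $\mathcal Z_r$, and regard the signatures as elements of $L^2(\nu)$. Define errors, minimum circuits, and the ratio in this norm. Let $M_2(n,k,L)$ be the resulting maximum over models and measures.

**Theorem 12.** *For $L\ge2$,*

$$\ln M_2(n,k,L)=n\mathrm H(\rho)-(1+o(1))\,\Psi\big(k,L\sqrt{\ln k}\big).$$

*In particular, for fixed $L\ge2$,*

$$M_2(n,k,L)=\binom{n-1}{k}\exp\left(-\Big(\frac12+o(1)\Big)\frac{\ln^2k}{\ln\ln k}\right).$$

*Proof sketch.* Euclidean subspaces of dimension at most $\ln k$ have ordering bound $O(\sqrt{\ln k})$ (Banaszczyk, 2012). The $\ell_2$ templates match the resulting upper bound. □

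## 7 DISCUSSION AND CONCLUSION

Checking that no component is large relative to the margin does little to rule out ambiguity. Even at ratio one, the minimum faithful circuits can form a quasipolynomial fraction of all $k$-subsets. A bound on the dimension of the signatures, together with a bound on the ratio, does force a loss exponential in $k$.

These are worst-case results for exact faithfulness in additive models, and they make no claim about trained networks. We have not determined the second-order term or the behavior when $k/n\to1$. If both the ratio and the fan-in are bounded by sufficiently large constants, our results place the least deficit between the orders $\ln^2k/\ln\ln k$ and $\ln^2k$. Its true order remains open.

## REPRODUCIBILITY STATEMENT

Full proofs follow in the appendix. Beyond textbook estimates, they use the Steinitz lemma, Edmonds' base-packing theorem, and Banaszczyk's ordering theorem. The last is needed only for Theorem 12.

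# APPENDIX: PROOFS

We write $\mathrm{KL}(a\|\rho)$ for the relative entropy of two Bernoulli laws. Its standard Hellinger and chi-square bounds give

$$(\sqrt a-\sqrt\rho)^2\le\mathrm{KL}(a\|\rho)\le\frac{(a-\rho)^2}{\rho(1-\rho)}.\tag{3}$$

## A PROOFS FOR SECTION 3

### A.1 Estimates for $\Psi$

**Lemma 13.** *Put $d=\ln k/\ln\Lambda$. Then*

$$\frac{d\ln k}{4}\le\Psi(k,\Lambda)\le\frac{d\ln k}{4}+\frac{\ln k}{2}\qquad\text{and}\qquad\Psi(k,\Lambda)\ge\frac{(d+1)\ln k}{6}.$$

*If $\ln\Lambda'=(1+o(1))\ln\Lambda$, then $\Psi(k,\Lambda')=(1+o(1))\Psi(k,\Lambda)$.*

*Proof.* We have $2\Psi=\ln k\sum_{i\ge0}\max\{1-i/d,0\}$. Comparison with an integral places the sum between $d/2$ and $d/2+1$. Adding $4\Psi\ge d\ln k$ and $2\Psi\ge\ln k$ gives the second bound. For the last claim, only terms with $i\le2d$ are nonzero in either sum. Each changes by at most $d\,|\ln\Lambda'-\ln\Lambda|=o(\ln k)$, so the total change is $o((d+1)\ln k)=o(\Psi)$. □

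### A.2 Proof of Corollary 3

*Proof.* Since $k\le\alpha n$, Stirling's formula gives

$$\ln\binom{n-1}{k}=n\mathrm H(\rho)-\tfrac12\ln k+O(1).\tag{4}$$

Apply Theorem 2 and Lemma 13 with $\Lambda=L\ln k$. If $L=k^{o(1)}$, then $d\to\infty$, so $\Psi\sim\frac14d\ln k$ and $\ln k=o(\Psi)$. If $L=k^\gamma$, then $\Psi\sim\frac12\ln k\sum_{i\ge0}\max\{1-i\gamma,0\}$, and (4) accounts for the term $i=0$. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Proposition 4

*Proof.* Rescale so that the margin is one and $\|v_j\|\le L$.

**Marginals.** Let $\pi_j$ be the fraction of minimum circuits containing $j$. Averaging over these circuits gives

$$\sum_j\pi_j=k,\qquad\sum_j(1-\pi_j)v_j=0.$$

Subadditivity of entropy gives $\ln|\mathsf{MinFaith}_r|\le\sum_j\mathrm H(\pi_j)$. By (3),

$$\sum_j(\sqrt{\pi_j}-\sqrt\rho)^2\le\sum_j\mathrm{KL}(\pi_j\|\rho)=n\mathrm H(\rho)-\sum_j\mathrm H(\pi_j)\le\Delta.\tag{5}$$

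Let $B=\{j:v_j\notin W\text{ or }\pi_j<\rho/4\}$. Each index with $\pi_j<\rho/4$ contributes more than $\rho/4$ to the left side of (5). Hence $\rho|B|\le\rho s+4\Delta$. Since $\pi_j\le2\rho+2(\sqrt{\pi_j}-\sqrt\rho)^2$, we also have $\sum_{j\in B}\pi_j\le2\rho s+10\Delta$.

By averaging, some minimum circuit $C$ has $|C\cap B|\le\sum_{j\in B}\pi_j$. Let $x$ be its indicator vector.

**A smaller fractional solution.** Put $y_j=\pi_j-\frac\rho4(1-\pi_j)$. Then $1-y_j=(1+\rho/4)(1-\pi_j)$, so

$$\sum_j(x_j-y_j)v_j=0,\qquad\sum_j(x_j-y_j)=\frac{(1-\rho)k}{4}.\tag{6}$$

For $j\notin B$, we have $y_j\in[0,1]$. The other coordinates satisfy

$$\sigma:=\sum_{j\in B}|x_j-y_j|\le2\sum_{j\in B}\pi_j+\frac{\rho|B|}{4}\le5\rho s+21\Delta.$$

Put $\tau=\sigma+i+1\le21(\rho s+\Delta+i+1)$.

**Rounding.** For $j\notin B$, let $\epsilon_j=1$ if $j\in C$ and $\epsilon_j=-1$ otherwise. Consider the polytope of all $t\in[0,1]^{[n]\setminus B}$ satisfying

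$$\sum_{j\notin B}t_j\epsilon_j(v_j,1)=\sum_{j\notin B}(x_j-y_j)(v_j,1)\quad\text{in }W\times\mathbb R.$$

It contains the point $t_j=|x_j-y_j|$. It is cut from the cube by $i+1$ equations, so a vertex has at most $i+1$ fractional coordinates. Let $J$ be the set of coordinates equal to one at a vertex, and put

$$b=\sum_{j\in J}\epsilon_jv_j,\qquad g=\sum_{j\in J}\epsilon_j.$$

By (6),

$$\|b\|\le L\tau,\qquad g\ge\frac{(1-\rho)k}{4}-\tau.\tag{7}$$

It suffices to prove $g\le2\tau(7KL)^i$, since (7) then gives $(1-\rho)k\le12\tau(7KL)^i$. We may assume $g>0$. At most $k$ of the signs are positive, so $0<|J|\le2k$.

**Ordering.** The vectors $\epsilon_jv_j-b/|J|$, for $j\in J$, lie in $W$, sum to zero, and have norm at most $2L$. We can therefore order $J$ so that each partial sum $S_a$ of the vectors $\epsilon_jv_j$ is within $2KL$ of $(a/|J|)b$.

For $h=0,\dots,g$, let $a_h$ be the first time at which the partial sum of the signs equals $h$. Then $a_0<a_1<\dots<a_g$. For $h<h'$, toggle the membership in $C$ of the indices in positions $a_h+1,\dots,a_{h'}$. The resulting circuit has $k-(h'-h)<k$ components, and its omitted signatures sum to $S_{a_{h'}}-S_{a_h}$. Hence

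$$\|S_{a_{h'}}-S_{a_h}\|\ge1.$$

**Packing.** Divide the segment $[0,b]$ into $\lceil\tau\rceil\le2\tau$ pieces of length at most $L$. The points $S_{a_h}$ then lie in at most $2\tau$ balls of radius $3KL$ in $W$. By comparing volumes, each ball contains at most $(6KL+1)^i\le(7KL)^i$ points at pairwise distance at least one. Thus $g+1\le2\tau(7KL)^i$. □

### B.2 Proof of Corollary 5

*Proof.* Apply Proposition 4 to the span of the signatures, with $s=0$ and $K=d$. If $L$ and $\varepsilon>0$ are fixed and $d\le(1-\varepsilon)\ln k/\ln\ln k$, then $(7dL)^d\le k^{1-\varepsilon+o(1)}$. Hence $\Delta\ge k^{\varepsilon-o(1)}$. □

### B.3 Proof of Lemma 6

We use the theorem of Edmonds (1965): a matroid on $E$ has $N$ disjoint bases if $|E\setminus A|\ge N(\operatorname{rk}E-\operatorname{rk}A)$ for every $A\subseteq E$.

*Proof.* **One scale.** Suppose that a family of vectors $w_j\in\mathbb R^d$ contains disjoint bases $B_1,\dots,B_N$. Put $\psi(u)=|1-\rho+\rho e^{2\pi\mathrm iu}|\le1$. By Fourier inversion, every atom of $\sum_j\xi_jw_j$ is at most the upper limit, over growing cubes, of the average over $t$ of

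$$\prod_{a=1}^N\prod_{j\in B_a}\psi(\langle t,w_j\rangle)\le\frac1N\sum_{a=1}^N\prod_{j\in B_a}\psi(\langle t,w_j\rangle)^N.$$

Each product on the right is periodic under the lattice dual to its basis, and its mean is $\big(\int_{-1/2}^{1/2}\psi^N\big)^d$. For $|u|\le\frac12$,

$$\psi(u)^2=1-4\rho(1-\rho)\sin^2\pi u\le e^{-16\rho(1-\rho)u^2}=e^{-24\theta u^2}.$$

Substituting $x=2u$ gives

$$\int_{-1/2}^{1/2}\psi^N\le\int_0^1e^{-3\theta Nx^2}dx\le\int_0^1(1+2\theta Nx^2)^{-3/2}dx=(1+2\theta N)^{-1/2}.$$

Every atom is therefore at most

$$(1+2\theta N)^{-d/2}.\tag{8}$$

**The flag.** Let $V$ be the span of the $v_j$, and write $n(W)=|\{j:v_j\in W\}|$. Start with $W_0=\{0\}$. While $W_t\ne V$, choose $W_{t+1}$ among the subspaces $W_t\subsetneq W\subseteq V$ to maximize

$$\frac{n(W)-n(W_t)}{\dim W-\dim W_t},$$

and call the maximum $\lambda_t$. Adjoining one vector shows that $\lambda_t\ge1$. The displayed ratio at $W=W_{t+2}$ is a weighted average of $\lambda_t$ and $\lambda_{t+1}$, so $\lambda_{t+1}\le\lambda_t$.

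Set $\mu_i=\lambda_t$ for $\dim W_t\le i<\dim W_{t+1}$, and $\mu_i=0$ for $i\ge\dim V$. In the first case, $W_t$ misses exactly $\sum_{h\ge\dim W_t}\mu_h$ vectors, and every term of this sum is at most $\mu_i$. In the second case, $V$ misses none. This proves (ii).

**Combining scales.** Let $E_t=\{j:v_j\in W_{t+1}\setminus W_t\}$ and $d_t=\dim(W_{t+1}/W_t)$, and compute ranks in this quotient. We have $|E_t|=\lambda_td_t$. Maximality gives $|A|\le\lambda_t\operatorname{rk}A$ for every $A\subseteq E_t$. Therefore $\operatorname{rk}E_t=d_t$ and

$$|E_t\setminus A|\ge\lambda_t(d_t-\operatorname{rk}A).$$

Edmonds' theorem supplies $\lfloor\lambda_t\rfloor\ge\lambda_t/2$ disjoint bases. By (8), every atom of $\sum_{j\in E_t}\xi_jv_j$ modulo $W_t$ is at most $(1+\theta\lambda_t)^{-d_t/2}$.

Reveal the variables in the sets $E_t$ in decreasing order of $t$. Given those already revealed, the equation $\sum_j\xi_jv_j=w$ prescribes the sum over $E_t$ modulo $W_t$. Multiplying the conditional bounds proves (i). □

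### B.4 Proof of Theorem 2(i)

*Proof.* For large $k$, we have $\Psi(k,L\ln k)\le\ln^2k$, so we may assume $\Delta\le\ln^2k$. Put $K=\ln k$, which is an ordering bound in every dimension up to $\ln k$.

Apply Lemma 6 to the signatures and put $a_i=\theta\mu_i$. The signatures in any faithful circuit sum to $\sum_jv_j$. Hence $e^{-\Delta}\le\prod_i(1+a_i)^{-1/2}$, that is,

$$2\Delta\ge\sum_{i\ge0}\ln(1+a_i).\tag{9}$$

Fix $0\le i\le\ln k$, and let the subspace in Lemma 6(ii) miss $s$ signatures. The inequality $a\le(1+a)\ln(1+a)$ and (9) give

$$\theta s\le\sum_{h:a_h\le a_i}a_h\le(1+a_i)\sum_h\ln(1+a_h)\le2\Delta(1+a_i).$$

Thus $\rho s\le3\Delta(1+a_i)/(1-\alpha)$. Put $\Lambda'=7KL$. Proposition 4 yields

$$k\le O(\ln^2k)\,(1+a_i)\,(\Lambda')^i.$$

Let $d'=\ln k/\ln\Lambda'\le\ln k$. Taking logarithms, summing over $0\le i\le d'$, and using (9), we obtain

$$\Delta\ge\Psi(k,\Lambda')-O\big((d'+1)\ln\ln k\big).$$

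By Lemma 13, the right side is $(1-o(1))\Psi(k,L\ln k)$. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 8

*Proof.* **Classes.** The loads sum to $k$. Let $\kappa_*$ be a largest one. For large $k$, we have $\kappa_*\ge k/(D+1)>\ln^2k$, so $*\ne0$. Put $k_0=0$ and $k_i=\lfloor\kappa_i\rfloor$ for $i\notin\{0,*\}$. Choose $k_*$ so that $\sum_ik_i=k$. Then $0\le k_*-\kappa_*\le D+\kappa_0$.

Let $v_1,\dots,v_n\in\mathbb R^N$ consist of $n_i=c_i+k_i$ copies of each $u_i$. Suppose that a circuit retains $k_i-y_i$ members of class $i$. Then $y_0\le0$, and the omitted vectors sum to $\sum_iy_iu_i$. If the circuit has size at most $k$, then $\sum_iy_i\ge0$. Either $y=0$ and the circuit is faithful, or (1) gives error at least one. The minimum cardinality is therefore $k$, the ratio is at most $L$, and there are exactly $\prod_i\binom{n_i}{k_i}$ minimum circuits.

**Counting.** Discard the empty classes, which are those with $c_i=0$. The standard Stirling bound gives

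$$\ln\binom{n_i}{k_i}\ge n_i\mathrm H(k_i/n_i)-\tfrac12\ln\big(8\max\{k_i,1\}\big).$$

Since $\sum_in_i=n$, $\sum_ik_i=k$, and $k_i\le2\kappa_i$, it follows that

$$\Delta\le\sum_in_i\,\mathrm{KL}(k_i/n_i\|\rho)+\frac12\sum_{i=1}^D\ln_+\kappa_i+O(D).$$

We have $k_i-\rho n_i=(1-\rho)(k_i-\kappa_i)$ and $\rho n_i\ge\rho c_i=(1-\rho)\kappa_i$. By (3),

$$n_i\,\mathrm{KL}(k_i/n_i\|\rho)\le\frac{(k_i-\kappa_i)^2}{\kappa_i}.$$

The right side equals $\kappa_0$ for $i=0$. It is at most $(D+1)(D+\kappa_0)^2/k=o(1)$ for $i=*$, and at most one otherwise. This proves (2).

**ReLU realization.** For $1\le r<m$, we have $n\le\binom m{r+1}\le m\binom mr\le\binom mr^2$. We can therefore choose distinct $r$-sets $S_1,\dots,S_N$ and distinct $(r+1)$-sets $U_1,\dots,U_n$ in $[m]$. Define

$$g_t(z)=\mathrm{ReLU}\Big(\sum_{i\in S_t}z_i-r+1\Big),\qquad h_j(z)=\mathrm{ReLU}\Big(\sum_{i\in U_j}z_i-r\Big),$$

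$$f_j=\sum_{t=1}^N(v_j)_t\,g_t+h_j.\tag{10}$$

All units take values in $[0,1]$. On $\mathcal Z_r$, every $h_j$ vanishes, and $g_t(z)>0$ forces the support of $z$ to equal $S_t$. Also $g_t(\mathbf 1_{S_t})=1$. Thus $a\mapsto\sum_ta_tg_t$ embeds $\ell_\infty^N$ isometrically into the signature space, and all errors computed above are preserved.

If $C$ is $r$-faithful, then $\sum_{j\notin C}f_j=\sum_{j\notin C}h_j$ on the whole cube. At $\mathbf 1_{U_j}$, this function equals one if $j\notin C$ and zero otherwise. These patches distinguish all $r$-faithful circuits from each other, and in particular from $[n]$. □

### C.2 Proofs of Proposition 9 and Corollary 10

*Proof of Proposition 9.* Let $D$ be the least nonnegative integer with $\lceil q/G^D\rceil\le\lceil q/k\rceil$. For large $k$, we have $1\le D\le\lceil\ln k/\ln G\rceil$. Put

$$P_i=\lceil q/G^{D-i}\rceil,\qquad c_0=P_0,\qquad c_i=P_i-P_{i-1}\quad(1\le i\le D).$$

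The $c_i$ sum to $q$. For $i\ge1$, we have $P_i\ge2$ and $P_{i-1}=\lceil P_i/G\rceil\le2P_i/3$. Hence $c_i\ge P_i/3>0$ for all $i$, and

$$c_{i+1}\le(G-1)P_i\le3(G-1)c_i.$$

Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$, and put $e_0=0$. Define $u_i=e_i-(c_{i+1}/c_i)e_{i+1}$ for $i<D$, and $u_D=e_D$. These vectors have the stated norms and supports. The $t$-th coordinate of $\sum_iy_iu_i$ is

$$y_t-\frac{c_t}{c_{t-1}}\,y_{t-1}.$$

It vanishes for $y=c$. For $y$ as in (1), it is at least one at the first index $t$ with $y_t\ge1$.

Finally, $\kappa_0\le1+k/q=O(1)$. For $i\ge1$, we have $q/G^{D-i}>1$, so $c_i\le P_i\le2q/G^{D-i}$ and $\kappa_i\le2k/G^{D-i}$. Summing the logarithms proves the load bound. □

*Proof of Corollary 10.* Apply Lemma 8 to this template with $G=2$. In (10), each component reads at most three units, with output weights bounded by $1$, $3$, and $1$ in absolute value. Lemma 13 gives $\Delta\le\ln^2k/(4\ln2)+O(\ln k)$, and (4) gives the count. □

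### C.3 Proof of Proposition 11

The following lemma is a first-moment argument in the style of Minkowski and Hlawka. We write $\operatorname{dist}_p$ for $\ell_p$ distance.

**Lemma 14.** *Let $p\in\{1,2\}$, let $b\ge7$ be an integer, and suppose that $\Gamma=b^{1/p}L>66$. Put $G=(\Gamma/66)^{b-1}$. There is $a\in[0,1]^b$ such that*

$$\operatorname{dist}_p(ta,\mathbb Z^b)\ge2/L\qquad\text{for all }t\in[1/4,G/4].$$

*Proof.* Choose $a$ uniformly. For fixed $t\ge1/4$, the distances of the numbers $ta_i$ from $\mathbb Z$ are independent, and each has density at most $\lceil2t\rceil/t\le4$.

The nonnegative part of the $\ell_p$ unit ball has volume $1/b!$ for $p=1$ and at most $(\pi e/(2b))^{b/2}$ for $p=2$. Both are at most $(e/b^{1/p})^b$. Hence

$$\Pr\big[\operatorname{dist}_p(ta,\mathbb Z^b)<3/L\big]\le(12e/\Gamma)^b\le(33/\Gamma)^b.$$

Take a grid of spacing $1/\Gamma$ in $[1/4,G/4]$, starting at $1/4$. It has at most $G\Gamma$ points, and $G\Gamma(33/\Gamma)^b=66\cdot2^{-b}<1$. Some $a$ therefore has distance at least $3/L$ at every grid point. Moving $t$ by at most $1/\Gamma$ moves $ta$ by at most $b^{1/p}/\Gamma=1/L$. □

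*Proof of Proposition 11.* **Parameters.** Put $d=\ln k/\lambda>\sqrt{\ln k}$ and $b=\lfloor d/\ln d\rfloor$. Then $b\to\infty$ and $b=o(d)$. Since $\lambda\ge\frac12\ln\ln k$, for large $k$ we have

$$1\le\frac{\ln k}{b}\le2\lambda\ln d\le4\lambda^2.$$

The parameters in Lemma 14 thus satisfy $\ln\Gamma=\lambda-O(\ln\lambda)$ and $\ln G=(1+o(1))b\lambda$.

Take $a$ from that lemma, put $h=\lfloor\ln(4k)/\ln G\rfloor$, and concatenate

$$w=(1,\,1,\,a,\,a/G,\,\dots,\,a/G^h)\in[0,1]^D.$$

Here $D=2+b(h+1)=(1+o(1))d$. For every $t\in[1/4,k]$, some $j\in\{0,\dots,h\}$ has $t/G^j\in[1/4,G/4]$. Therefore

$$\operatorname{dist}_p(tw,\mathbb Z^D)\ge2/L\qquad(1/4\le t\le k).\tag{11}$$

**Integer multiplicities.** Put $c_0=D\lceil q/k\rceil$. Then $\kappa_0=O(D)$, and in particular $c_0<q$. Let $R=(q-c_0)/\|w\|_1$. Round each $Rw_i$ up or down to an integer $c_i$ so that $\sum_{i=1}^Dc_i=q-c_0$. Since $\|w\|_1\ge2$ and $c_0\ge2$,

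$$c_i\le R+1\le q/2\qquad(1\le i\le D).\tag{12}$$

**Separation from the line.** Let $y\in\mathbb Z^{D+1}$ have $y_0\le0$ and $y_j\ge1$ for some $j$. We claim that

$$\operatorname{dist}_p(y,\mathbb Rc)\ge1/L.\tag{13}$$

Suppose instead that $\|y-sc\|_p<1/L$. Coordinate $j$ gives $s>0$, and coordinate $0$ then gives $s<1/(Lc_0)$. Put $t=sR$. Then $t<q/c_0\le k$ and

$$\operatorname{dist}_p(tw,\mathbb Z^D)<1/L+sD<2/L.$$

By (11), $t<1/4$. Hence $sc_i\le t+s\le1/2$ for all $i\ge1$. It follows that $|y_i-sc_i|\ge sc_i$ for these $i$, and the same holds for $i=0$ because $y_0\le0$. Moreover,

$$|y_j-sc_j|\ge1-sc_j\ge1/2.$$

This is a contradiction when $p=2$, since then $L\ge2$. When $p=1$, (12) gives the contradiction

$$\|y-sc\|_1\ge1-sc_j+s(q-c_j)\ge1.$$

**The vectors.** For $p=2$, let $u_i$ be $L$ times the orthogonal projection of the $i$-th coordinate vector of $\mathbb R^{D+1}$ onto $c^\perp$.

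For $p=1$, let $\Phi$ be the vertex set of the symmetric polytope $\{\phi\in[-1,1]^{D+1}:\langle\phi,c\rangle=0\}$, and put $u_i=(L\phi_i)_{\phi\in\Phi}$. Duality gives

$$\max_{\phi\in\Phi}|\langle\phi,y\rangle|=\operatorname{dist}_1(y,\mathbb Rc).$$

Each vertex is determined by the hyperplane and $D$ coordinates set to $\pm1$. Hence $|\Phi|\le(D+1)2^D=k^{o(1)}$.

In both cases, $\|\sum_iy_iu_i\|=L\operatorname{dist}_p(y,\mathbb Rc)$ for every $y$. Thus $\|u_i\|\le L$ and $\sum_ic_iu_i=0$, and (13) gives (1).

**Loads.** For $i\ge1$, we have $\kappa_i\le kw_i+k/q$, so $\ln_+\kappa_i\le\ln_+(kw_i)+O(1)$. By Lemma 13,

$$\begin{aligned}\frac12\sum_{i=1}^D\ln_+\kappa_i&\le\ln k+b\,\Psi(k,G)+O(D)\\&\le\frac{b\ln^2k}{4\ln G}+O(b\ln k)=(1+o(1))\frac{\ln^2k}{4\lambda}.\end{aligned}$$

□

### C.4 Proof of Theorem 2(ii)

*Proof.* Put $\Lambda=L\ln k$ and $\lambda=\ln\Lambda$.

If $\lambda\ge\sqrt{\ln k}$, use Proposition 9 with $G=\lfloor L/3\rfloor$. For large $k$, we have $G\ge2$ and $\ln G=(1+o(1))\lambda$. Lemmas 8 and 13 give

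$$\Delta\le\Psi(k,G)+O(D)=(1+o(1))\Psi(k,\Lambda).$$

If $\lambda<\sqrt{\ln k}$, use Proposition 11 with $p=1$. The same lemmas give

$$\Delta\le(1+o(1))\frac{\ln^2k}{4\lambda}\le(1+o(1))\Psi(k,\Lambda).$$

In both cases the height is at most $L$, $D+\kappa_0=O(\ln k)$, and $N=k^{o(1)}$, as Lemma 8 requires. □

## D PROOF FOR SECTION 6

We use the following result of Banaszczyk (2012); see also Nikolov (2017, Section 3.3). There is an absolute constant $A$ such that any $T$ vectors in the Euclidean unit ball of $\mathbb R^i$ with sum zero can be ordered with all partial sums of norm at most $A(\sqrt i+\sqrt{\ln T})$.

*Proof of Theorem 12.* Every subspace of $L^2(\nu)$ of dimension at most $\ln k$ has ordering bound $K=A'\sqrt{\ln k}$, for an absolute constant $A'\ge1$. Proposition 4 holds in any normed space, and Lemma 6 uses no norm. The proof in Section B.4, with this value of $K$, therefore gives

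$$\Delta\ge(1-o(1))\Psi(k,7KL)=(1-o(1))\Psi\big(k,L\sqrt{\ln k}\big).$$

For the construction, take $1\le r<m$ with $n\le\binom m{r+1}$, and let $\nu$ be uniform on the binary patches with exactly $r$ ones. The units in (10) satisfy

$$\Big\|\sum_ta_tg_t\Big\|_{L^2(\nu)}=\binom mr^{-1/2}\|a\|_2.$$

The ratio is invariant under scaling. The proof of Lemma 8 therefore turns an $\ell_2$ template of height $L$ into a model of mean-square ratio at most $L$ that satisfies (2). Repeat Section C.4 with $\Lambda=L\sqrt{\ln k}$, using the $\ell_2$ bound in Proposition 9 and the case $p=2$ of Proposition 11. This gives $\Delta\le(1+o(1))\Psi(k,\Lambda)$.

For fixed $L$, we have $\ln\Lambda\sim\frac12\ln\ln k$. Lemma 13 and (4) give the final formula. □
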